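# Nonminimizing Limits of Noisy Gradient Descent: The Log-Lipschitz Threshold on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent counterexamples to the generic convergence of noisy subgradient descent to local minimizers are nonsmooth. They also need bounded noise, a restricted tilt, and a favorable initial point. We remove all of these restrictions at the price of definability, and we determine how smooth such an example can be in one variable. We consider steps $a(k+k_0)^{-\gamma}$ with $\gamma\in(1/2,1)$ and iid centered noise with positive variance and finite fourth moment.

For each $p>1$ we give an explicit coercive $C^1$ function on $\mathbb R$ whose derivative has modulus of continuity $O(t\log^p(1/t))$. For every linear tilt and every initial point, the iterates converge almost surely, and the limit is almost surely not a local minimizer. Gaussian noise of every positive variance is covered, and the example extends to every dimension.

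We also prove a matching lower bound on the roughness of any univariate counterexample. If the derivative has this modulus for some $p<1$, then for almost every tilt, bounded iterates converge almost surely to a strict local minimizer. The endpoint $p=1$ is left open.

## 1 Introduction

The classical case for adding noise to gradient descent has two parts. After almost any linear tilt, a $C^2$ function has only nondegenerate critical points. Under suitable smoothness and excitation assumptions, noise then prevents convergence to the unstable ones [10]. Davis, Drusvyatskiy, and Jiang [4] (DDJ) extended this conclusion to locally Lipschitz functions that are both subdifferentially regular and definable in an o-minimal structure. See also [2].

The manuscript [9] shows that regularity is needed. It gives a planar piecewise-affine function with a nonminimizing point that attracts the iterates. Related semialgebraic examples are due to Li [7] and to Li and Hu [8]. In all three, the noise is bounded, the tilt and the initial point lie in specified sets, and the limit is a point of nondifferentiability. Li and Hu also prove that Gaussian noise destroys traps of this kind.

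We ask how far the conclusion of [9] can be strengthened, and how smooth the objective can then be. A $C^1$ function is regular, so by the DDJ theorem a $C^1$ counterexample cannot be definable. Outside the definable class, we find that failure can be total. On the line, the boundary between total failure and generic success is a log-Lipschitz derivative.

**Contributions.** For the steps and noise described in the abstract, we prove the following.

- *Failure for all tilts and initial points.* For $p>1$, one explicit function with gradient modulus $O(t\log^p(1/t))$ produces a nonminimizing limit with probability one. The function does not depend on the tilt, the initial point, the steps, or the noise law. Its derivative is locally Hölder of every exponent below one.
- *A matching lower bound.* For $p<1$, no univariate function with this modulus fails on a set of tilts of positive measure. Definability is not assumed.
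- *Extensions.* The example embeds in every dimension. Arbitrarily small $C^{1,\beta}$ perturbations, $\beta<1$, prevent convergence to local minimizers for any univariate $C^2$ function with bounded second derivative.

**Organization.** Section 2 states the two theorems. Section 3 describes the example, and Section 4 supplies the probabilistic tools. Sections 5 and 6 treat $p>1$ and $p<1$, and Section 7 completes the proofs. Section 8 records extensions, which are proved in Appendix A. Section 9 discusses earlier work and limitations.

## 2 Setup and main results

### 2.1 Gradient moduli and noisy iterates

For $p\ge0$, let $\mathcal C_p$ consist of the $C^1$ functions $f:\mathbb R\to\mathbb R$ such that, on each bounded interval, some constant $C$ satisfies

$$|f'(x)-f'(y)|\le C|x-y|\log^p\frac1{|x-y|}\qquad(0<|x-y|\le 1/e).$$

Thus $\mathcal C_0$ is the class with locally Lipschitz derivative. Put $f_v(x):=f(x)-vx$ and

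$$Z_v(r):=\{z: f_v(z)\le f_v(x)\text{ whenever }|x-z|\le r\}.$$

These sets are closed, and their union over $r>0$ is the set of local minimizers of $f_v$. We study the recursion

$$x_{k+1}=x_k-\alpha_k\big(f_v'(x_k)+\nu_k\big).\tag{2.1}$$

An *admissible instance* consists of an initial point $x_0\in\mathbb R$, steps

$$\alpha_k=a(k+k_0)^{-\gamma},\qquad a,k_0>0,\quad\gamma\in(1/2,1),$$

and iid noise with $\mathbb E\nu_k=0$, $\mathbb E\nu_k^2=\sigma^2>0$, and $\mathbb E\nu_k^4<\infty$. No density is required. We call $T_k:=\sigma^2\alpha_k/2$ the *temperature*.

### 2.2 The generic-convergence property

As in [9], let $\mathcal B$ be the event that $(x_k)$ is bounded, and let $\mathcal L_v(f)$ be the event that it converges to a local minimizer of $f_v$.

**Definition 2.1.** A function $f$ has *generic convergence* if there is a Lebesgue-conull set $G_f\subseteq\mathbb R$ such that $\mathbb P(\mathcal B\setminus\mathcal L_v(f))=0$ for every $v\in G_f$ and every admissible instance.

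### 2.3 A coercive counterexample and a matching lower bound

Fix $p>1$. Set $L_j:=e^{j!}$, $\lambda_j:=e^{-L_j}$, and $\Lambda_j:=L_j^p$, and define

$$F(x):=\frac{x^2}2+\sum_{j\ge1}\Lambda_j\lambda_j^2\Big(1+\cos\frac x{\lambda_j}\Big).\tag{2.2}$$

**Theorem 2.2 (Almost-sure failure for every tilt).** *The function $F$ is nonnegative and belongs to $\mathcal C_p$, and every $F_v$ is coercive. For every $v\in\mathbb R$ and every admissible instance, the iterates converge almost surely to a critical point of $F_v$ that is not a local minimizer.*

This holds even when $x_0$ is a global minimizer of $F_v$.

**Theorem 2.3 (No counterexample below the threshold).** *If $0\le p<1$, every $f\in\mathcal C_p$ has generic convergence. The set $G_f$ can be chosen so that, almost surely on $\mathcal B$, the limit is a local minimizer with quadratic growth.*

**Proof strategy.** We compare the tail function $y\mapsto\mathbb P(x_k>y)$ with integrals of weights close to $e^{-f_v/T_k}$.

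For $F$, each cosine term divides the neighborhood of a local minimizer into many wells. A lower tail bound shows that a fixed amount of probability lies in wrong wells when their walls become impassable. This happens at infinitely many scales.

For $p<1$, a counting argument finds scales at which the local minimizers of almost every tilt are well separated. The iterates reach one of them, and an upper tail bound keeps them there.

## 3 Geometry of the objective

For a large index $j$, abbreviate

$$L=L_j,\quad\lambda=\lambda_j,\quad\Lambda=\Lambda_j,\quad M=\Lambda_{j-1},\quad\eta=\Lambda\lambda,\quad H=\Lambda\lambda^2,\quad\mu=\lambda_{j-1}/3.$$

Split the tilted function as

$$F_v(x)=V(x)+H\big(1+\cos(x/\lambda)\big)+S(x),\tag{3.1}$$

where $S$ collects the terms of index greater than $j$. Since $L_{j-1}=L^{1/j}$, for large $j$ we have

$$|V''|\le2M,\qquad0\le S\le\lambda^{10},\qquad|S'|\le\lambda^{10},\qquad\frac{\Lambda}{ML}=L^{p-1-p/j}\to\infty.\tag{3.2}$$

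The last limit is where $p>1$ is needed.

### 3.1 Coercivity and the gradient modulus

**Lemma 3.1 (Function class).** *The function $F$ is nonnegative and lies in $\mathcal C_p$, and every tilt is coercive. Moreover, $F'(x)-x$ is bounded, and $F'$ is not constant on any interval.*

*Proof.* The series and its termwise derivative converge uniformly, and $F(x)\ge x^2/2$.

Suppose $\lambda_{j+1}<t=|x-y|\le\lambda_j$ with $j$ large. Splitting the series after the $j$th term gives

$$|F'(x)-F'(y)|\le2\Lambda_jt+4\Lambda_{j+1}\lambda_{j+1}\le6t\log^p(1/t),$$

because $t\log^p(1/t)$ increases near zero. Larger values of $t$ are covered by the boundedness of $F'(x)-x$.

Finally, $F'(x+\pi\lambda)-F'(x)=2\Lambda\lambda\sin(x/\lambda)+O(M\lambda)$. This is nonzero when $\sin(x/\lambda)=1$ and $j$ is large. $\square$

### 3.2 Location of the local minimizers

Call $c$ a *center of scale $j$* if $V'(c)=0$ and $V''\ge M/2$ on $[c-\mu,c+\mu]$. Distinct centers are more than $\mu$ apart.

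**Proposition 3.2 (Minimizers lie near centers).** *Fix $\delta>0$. For all large $j$, every point of $Z_v(\delta)$ is within $14\lambda$ of a center of scale $j$.*

*Proof.* Let $z\in Z_v(\delta)$. Comparing $z$ with $z\pm2\pi\lambda$ gives $V(z\pm2\pi\lambda)\ge V(z)-\lambda^{10}$. By (3.2), it follows that $|V'(z)|\le7M\lambda$.

Comparing $z$ with the nearest point at which the cosine equals $-1$ then gives

$$H\big(1+\cos(z/\lambda)\big)\le7\pi M\lambda^2+\pi^2M\lambda^2+\lambda^{10}\le33M\lambda^2.$$

Hence $\cos(z/\lambda_j)\to-1$, uniformly in $z\in Z_v(\delta)$.

Apply this at scale $j-1$. For $|y-z|\le\lambda_{j-1}/2$ we obtain

$$V''(y)=-M\cos(y/\lambda_{j-1})+o(M)\ge M/2.$$

Thus $V'$ vanishes within $14\lambda$ of $z$, and this zero is a center. $\square$

## 4 Tail comparison for the noisy iterates

In this section $f\in\mathcal C_p$ for an arbitrary $p\ge0$, and $g:=f_v$.

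### 4.1 Convergence and localization

The first lemma is standard.

**Lemma 4.1 (Convergence on the line).** *If $\{g'=0\}$ has empty interior, then almost surely on $\mathcal B$ the iterates converge to a zero of $g'$. If $g'(x)-x$ is bounded, then $\mathbb P(\mathcal B)=1$. Both statements also hold when $\sigma=0$.*

*Proof.* The martingale series $\sum\alpha_k\nu_k$ converges almost surely, and on $\mathcal B$ the increments of $x_k$ tend to zero.

Suppose $\liminf x_k<\limsup x_k$. Choose a closed interval $J$ strictly between these values on which $g'$ has a constant nonzero sign. The iterates cross $J$ against the drift infinitely often. Each such crossing requires a block of $\sum\alpha_k\nu_k$ of size at least $|J|-o(1)$, which is impossible. Hence $x_k$ converges. The limit is critical because $\sum\alpha_k=\infty$.

For the second statement, put $y_k=x_k-\sum_{i\ge k}\alpha_i\nu_i$. Then $y_{k+1}=(1-\alpha_k)y_k+O(\alpha_k)$, so $(y_k)$ is bounded. $\square$

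For an integer $A\ge2$, let $I=(-A,A)$. The *reduced chain* is obtained by two changes. We extend $f'|_I$ continuously by constants outside $I$, and we replace $\nu_k$ by $\nu_k\mathbf 1_{\{|\nu_k|\le k^{1/4}\}}$.

Since $\mathbb E\nu_k^4<\infty$, almost surely only finitely many noise variables change. Every convergent path therefore agrees, from some time on, with a reduced chain that stays in $I$, for all large $A$. To exclude limits in a Borel set, it suffices to exclude them for reduced chains. More precisely, we may consider paths that start at an arbitrary time and point, stay in $I$, and converge in $[-A+1,A-1]$.

From here through Section 6 we use the reduced chain, keeping the same notation. Its law given $x_n=x$ is $\mathbb P_{n,x}$. Now $g'$ is bounded, and for some $C_0\ge1$ and all large $k$,

$$|g'(x)-g'(y)|\le K_k\max\{|x-y|,1/k\},\qquad K_k:=C_0\log^pk.\tag{4.1}$$

The noise variables are independent, with

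$$|\nu_k|\le k^{1/4},\quad\mathbb E\nu_k=O(k^{-3/4}),\quad0\le\sigma^2-\mathbb E\nu_k^2=O(k^{-1/2}),\quad\mathbb E|\nu_k|^3=O(1).\tag{4.2}$$

Constants may depend on $f$, $v$, $A$, the steps, and the noise law. The notation $\widetilde O$ also hides a fixed power of the logarithm of the time index.

A step has length $O(\alpha_kk^{1/4})$. Since $\gamma>1/2$, this is smaller than $\alpha_k^{1/2}$ by a power of $k$.

### 4.2 The one-step comparison

Write $\Phi_k(y):=\mathbb P(x_k>y)$ for a chain started at any time not exceeding $k$. For a sufficiently large constant $C_1$, put

$$y^\pm:=y+\alpha_k\big(g'(y)+\nu_k\big)\pm C_1\alpha_k^2K_k(1+|\nu_k|).$$

**Lemma 4.2 (Tail comparison).** *For large $k$ and every $y$,*

$$\mathbb E\,\Phi_k(y^+)\le\Phi_{k+1}(y)\le\mathbb E\,\Phi_k(y^-).\tag{4.3}$$

*Suppose also that $g'(y)=\widetilde O(\alpha_k^{1/2})$. Let $\Omega'=-e^{-W}$ on $\{u:|u-y|\le2\alpha_kk^{1/4}\}$, where $W$ is $C^1$ and*

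$$W'(y)=\widetilde O(\alpha_k^{-1/2}),\qquad|W'(u)-W'(y)|\le\widetilde O(\alpha_k^{-1})\big(|u-y|+1/k\big).$$

*Then*

$$\mathbb E\,\Omega(y^\pm)-\Omega(y)=\alpha_ke^{-W(y)}\Big(T_kW'(y)-g'(y)+\widetilde O(\alpha_k^{1/2}k^{-1/4})\Big).\tag{4.4}$$

*Proof.* Write $\alpha=\alpha_k$ and $t=x_k-y-\alpha(g'(y)+\nu_k)$. Then $x_{k+1}-y=t+\alpha(g'(y)-g'(x_k))$. By (4.1), once $\alpha K_k\le1/2$,

$$|x_{k+1}-y-t|\le|t|/2+C\alpha^2K_k(1+|\nu_k|).$$

Take $C_1>2C$. Then $x_k>y^+$ implies $x_{k+1}>y$, which in turn implies $x_k>y^-$. Independence of $x_k$ and $\nu_k$ gives (4.3).

Let $\Delta=y^\pm-y$. On the stated interval $W$ varies by $o(1)$, so Taylor's formula gives

$$\Omega(y+\Delta)-\Omega(y)=e^{-W(y)}\Big(-\Delta+\tfrac12W'(y)\Delta^2+\widetilde O(\alpha^{-1})\,\Delta^2(|\Delta|+1/k)\Big).$$

By (4.2),

$$\mathbb E\Delta=\alpha g'(y)+\widetilde O(\alpha k^{-3/4}+\alpha^2),\qquad\mathbb E\Delta^2=2\alpha T_k\big(1+O(k^{-1/2})\big),\qquad\mathbb E|\Delta|^3=O(\alpha^3).$$

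Substitution gives (4.4), since $1/2<\gamma<1$. $\square$

### 4.3 Impassable walls

**Lemma 4.3 (Wall estimate).** *Fix $B>0$. Suppose $g'\le-\kappa$ on a compact interval $J$, where*

$$\min\{\kappa,|J|\}\ge\alpha_n^{1/2}\log^{-B}n,\qquad\kappa|J|\ge20\,T_n\log n.$$

*For large $n$, a chain started at a time at least $n$ and a point at least $\max J$ reaches $(-\infty,\min J]$ with probability $O(1/n)$. The reflected statement also holds.*

*Proof.* Steps have length at most $|J|/4$. Considering the final passage through $J$, we see that a crossing gives times $n\le i<k$ with

$$\sum_{m=i}^{k-1}\alpha_m(\nu_m-\kappa)\ge|J|/2.\tag{4.5}$$

Fix $i$, and set $t_i=\min\{\kappa/(2\sigma^2),i^{-1/4}\}$. For $m\ge i$, the number $t=t_i\alpha_m/\alpha_i$ satisfies $t|\nu_m|\le1$, because $\alpha_mm^{1/4}$ is eventually decreasing. Therefore

$$\mathbb Ee^{t\nu_m}\le1+t\big(O(m^{-3/4})+t\sigma^2\big)\le e^{t\kappa}.$$

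The exponential of $t_i/\alpha_i$ times the sum in (4.5) is thus a nonnegative supermartingale in $k$. By its maximal inequality, (4.5) holds for some $k$ with probability at most $\exp(-t_i|J|/(2\alpha_i))$. Moreover,

$$\frac{t_i|J|}{2\alpha_i}=\min\Big\{\frac{\kappa|J|}{8T_i},\frac{|J|}{2\alpha_ii^{1/4}}\Big\}\ge2\log i.$$

Summing $i^{-2}$ over $i\ge n$ proves the lemma. $\square$

## 5 Freezing in a wrong well

Take $f=F$ and retain the notation of Section 3. Let $c$ be a center with $[c-\mu,c+\mu]\subset I$. All estimates below are uniform in $c$.

Set $\theta=(1-\gamma)/4$ and $Q=640/\theta$. Let $n=n_j$ and $N=N_j$ be the first times at which

$$T_n\le\frac H{\theta L},\qquad T_N\le\frac H{320L}.$$

Both $\log n$ and $\log N$ equal $(2/\gamma+o(1))L$, so they lie in $[2L,4L]$ for large $j$. Also $2n\le N$ and $T_n/T_N\le Q$. Define

$$w:=\sqrt{T_N/M},\qquad\rho:=8\eta/M.$$

The quantities $\lambda,\eta,w,\rho$ all equal $\alpha_n^{1/2}$ up to powers of $\log n$, whereas $\mu=n^{-o(1)}$. By (3.2),

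$$\lambda/w\to0.\tag{5.1}$$

**Lemma 5.1 (Three walls).** *Each of the following holds with probability $1-o(1)$, uniformly in the starting data.*

1. *A chain started at a time at least $n$ and a point at least $c$ stays above $c-\rho$.*
2. *A chain started at a time at least $n$ and a point at most $c+\mu/2$ stays below $c+3\mu/4$.*
3. *A chain started at a time at least $N$ and a point at least $c+25\lambda$ stays above $c+15\lambda$.*

*Proof.* Near $c$ we have $g'(y)=V'(y)-\eta\sin(y/\lambda)+S'(y)$. We apply Lemma 4.3 three times.

On $[c-\rho,c-\rho/2]$ we have $g'\le-\eta/2$. Here $\kappa|J|=2H\Lambda/M$, while $T_n\log n=O(H)$. This proves the first claim.

On $[c+\mu/2,c+3\mu/4]$ we have $g'\ge\mu/8$, which proves the second.

Finally, $[c+15\lambda,c+25\lambda]$ contains an interval of length $\lambda$ on which $\sin(y/\lambda)\ge1/2$. There $g'\le50M\lambda-\eta/2+\lambda^{10}\le-\eta/4$. The third claim follows from $\eta\lambda/4=H/4\ge20T_N\log N$. $\square$

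**Proposition 5.2 (Mass beyond the last wall).** *There is $c_\gamma>0$, depending only on $\gamma$, with the following property for large $j$. Let $n\le\tau\le N$. Suppose either that $\tau=n$ and $x\ge c$, or that $x\ge c+w$. Then*

$$\mathbb P_{\tau,x}(x_N>c+25\lambda)\ge c_\gamma.$$

*Proof.* Put $b=c+w/(20Q)$ and $\psi(s)=1/(1+(s+4Q)^2)$. For $n\le k\le N$, define

$$\omega_k(y):=\frac1\Sigma\,\psi\Big(\frac{y-c}w\Big)\exp\Big(-\frac{H(1+\cos(y/\lambda))}{T_k}\Big),\qquad\Omega_k(y):=\int_y^b\omega_k.$$

The constant $\Sigma$ is chosen so that $\int_{\mathbb R}\omega_n=1/2$; in particular $\Sigma\le2\pi w$. The weights decrease with $k$. Hence $\Omega_k\le1/2$ everywhere, and $\Omega_{k+1}\le\Omega_k$ on $(-\infty,b]$.

*A strict one-step gain.* Let $y=c+ws\in[c-\rho,b]$ and $W=-\log\omega_k$. The oscillating terms cancel, leaving

$$T_kW'(y)-g'(y)=\frac{T_k}w\Big(\frac{2u}{1+u^2}-\frac{wV'(y)}{T_k}\Big)-S'(y),\qquad u:=s+4Q.$$

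The bounds on $V''$ show that $wV'(y)/T_k$ is at most $s/(2Q)$ for $s\le0$, and at most $2s$ for $s\ge0$. The expression in parentheses is therefore at least $1/(10Q)$:

- If $s\le-4Q$, it is at least $-1+2$.
- If $-4Q\le s\le-2Q$, it is at least $0+1$.
- If $-2Q\le s\le1/(20Q)$, it is at least $1/(5Q)-1/(10Q)$.

Also $T_k/w\ge\sqrt{T_N}$. Near this window, $g'=\widetilde O(\alpha_k^{1/2})$, $W'=\widetilde O(\alpha_k^{-1/2})$, and $W''=\widetilde O(\alpha_k^{-1})$. Thus (4.4) gives a constant $c_1>0$ such that

$$\mathbb E\,\Omega_k(y^+)\ge\Omega_k(y)+G_k,\qquad G_k:=c_1\alpha_k^{3/2}\min_{[c-\rho,b]}\omega_k.\tag{5.2}$$

For $k\le2n$ we have $2H/T_k\le3\theta\log n$. On the window, $1/\psi=\widetilde O(1)$. Consequently, for some constant $C$,

$$\sum_{k=n}^{2n-1}G_k\ge n^{1-\gamma-3\theta}\log^{-C}n\to\infty.\tag{5.3}$$

*Comparison with the tail.* Put $D_k=\sup_y(\Omega_k(y)-\Phi_k(y))_+$. For $y\ge b$ we have $\Omega_k(y)\le0$. For $y\le c-\rho$, Lemma 5.1 gives $\Phi_k(y)\ge1/2\ge\Omega_k(y)$. Between these points, (4.3) and (5.2) give

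$$\Phi_{k+1}(y)\ge\mathbb E\,\Omega_k(y^+)-D_k\ge\Omega_{k+1}(y)+G_k-D_k.$$

Hence $D_{k+1}\le(D_k-G_k)_+$. If $x\ge c+w$, then $D_\tau=0$. If $\tau=n$, then $D_n\le1/2$ and (5.3) applies. In both cases $D_N=0$.

*The remaining mass.* The average of the exponential factor over one period, at temperature $T$, is

$$\mathcal A(T)=\frac2\pi\int_0^{\pi/2}e^{-2H\sin^2t/T}\,dt.$$

Since $Q\sin^2(t/Q)\le\sin^2t$ on $[0,\pi/2]$, a change of variables gives

$$\mathcal A(T_N)\ge\mathcal A(T_n/Q)\ge\mathcal A(T_n)/Q.$$

By (5.1) and $|\psi'/\psi|\le1$, the factor $\psi((y-c)/w)$ varies by a factor $1+o(1)$ over each period. Therefore

$$\Phi_N(c+25\lambda)\ge\Omega_N(c+25\lambda)\ge\frac{1-o(1)}{2\pi Q}\int_0^{1/(20Q)}\psi.\qquad\square$$

## 6 Capture below the threshold

Now let $f\in\mathcal C_p$ with $p<1$, reduced as in Section 4.1. Put $q=(1-p)/2$ and $I^+=[-A-1,A+1]$. In this section $L$ is a free large parameter.

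### 6.1 Scales at which almost every tilt is simple

**Lemma 6.1 (Generic scales).** *There is a sequence of pairs $(L,r)$, depending only on $f$ and $A$, with $L\to\infty$ and $e^{-2L}\le r\le e^{-L}$, that has the following property. Put $r'=rL^{-20}$. For almost every $v$ and all but finitely many pairs:*

1. *$Z_v(r')=Z_v(r)$, and this set is finite.*
2. *$g(y)-g(z)\ge L^{-q}(y-z)^2$ whenever $z\in Z_v(r)$ and $|y-z|\le r/4$.*
3. *$\int_{I^+}(|g'(x)|+r')^{-1}dx\le L^2$.*

*Proof.* For each large $L$ we find $r$ such that the exceptional tilts have measure $o(1)$. We then choose a subsequence along which these measures are summable.

*Counting minimizers.* For a compact interval $E$, the function $\phi_E(v)=\max_{x\in E}(vx-f(x))$ is convex. Every minimizer of $f_v$ on $E$ is a subgradient of $\phi_E$ at $v$. The minimizer is therefore unique for all but countably many $v$.

Discard these tilts for all intervals with rational endpoints, together with the two values of $f'$ outside $I$. Then $Z_v(r)\subset I$, and each interval of length $r/2$ contains at most one point of $Z_v(r)$. If it contains one, then $v$ lies in its image under $f'$, which has length $O(r\log^p(1/r))$. Summing over $O(1/r)$ intervals gives

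$$\int\#Z_v(r)\,dv=O(\log^p(1/r)).$$

Consider $r_i=e^{-L}L^{-20i}$ for $0\le i\le L/(20\log L)$. The sets $Z_v(r_i)$ increase with $i$. By telescoping, some $i$ satisfies

$$\int\big(\#Z_v(r_{i+1})-\#Z_v(r_i)\big)\,dv=O(L^{p-1}\log L)=o(1).$$

Take $r=r_i$. This gives the first claim.

*Quadratic growth.* Put $m=L^{-q}$. Cover $I$ by $O(1/r)$ cells of length $r/4$, and enlarge each cell by $r/4$ on both sides to an interval $E$. A point of $Z_v(r)$ in the cell minimizes $f_v$ on $E$.

Choose a minimizer $\xi(v)$ of $f_v$ on $E$ for each $v$. The function $\xi$ is nondecreasing, with total increase at most $r$. The Hardy–Littlewood inequality [13, Theorem 7.4] says that the maximal function of a finite measure on $\mathbb R$ exceeds $s$ on a set of length at most $3/s$ times its mass. Apply it to $d\xi$. Outside a set of tilts of measure $O(mr)$, we obtain

$$|\xi(v')-\xi(v)|\le|v'-v|/(2m)\qquad\text{for all }v'.$$

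For such $v$ the minimizer $z=\xi(v)$ is unique, and integration gives $\phi_E(v+t)\le\phi_E(v)+tz+t^2/(4m)$. Thus, for $y\in E$,

$$f_v(y)\ge ty-\phi_E(v+t)\ge f_v(z)+t(y-z)-t^2/(4m).$$

Choose $t=2m(y-z)$. After summing over the cells, the second claim fails only on a set of measure $O(m)$.

*Small slopes.* For $|v|>\|f'\|_\infty+1$ the third claim is immediate. Over the remaining tilts, the integral of its left side is $O(L)$ by Fubini's theorem. Markov's inequality leaves an exceptional set of measure $O(1/L)$. $\square$

Fix such a tilt and a sufficiently late pair. Write $Z=Z_v(r)$, and let $n$ be the first time at which $\alpha_n\le r^2L^{-20}$. Then

$$L\le\log n=O(L),\qquad r\asymp\alpha_n^{1/2}L^{10},\qquad r'\asymp\alpha_n^{1/2}L^{-10}.\tag{6.1}$$

### 6.2 Reaching a minimizer

**Lemma 6.2 (Arrival).** *Uniformly in $x\in I$, with $\mathbb P_{n,x}$-probability $1-o(1)$ there is $k\in[n,2n]$ such that $x_k\notin I$ or $\operatorname{dist}(x_k,Z)\le\alpha_k^{1/2}/\log k$.*

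*Proof.* We may assume $x\notin Z$. Let $J$ be the component of $I\setminus Z$ containing $x$. Since steps are short, it suffices to show that the chain leaves $J$ by time $2n$. Set

$$\alpha=\alpha_n,\qquad\varepsilon_0=K_nr'=O(\alpha^{1/2}L^{-9}),\qquad\varepsilon=\alpha^{1/2}L,\qquad D=3\varepsilon L^2.$$

*The sign of the drift.* Suppose $y_1<y_2$ in $J$ satisfy $g'(y_1)<-\varepsilon_0$ and $g'(y_2)>\varepsilon_0$. By (4.1), $g$ strictly decreases within distance $r'$ of $y_1$ and strictly increases within distance $r'$ of $y_2$. Its minimizer on $[y_1-r',y_2+r']$ then belongs to $J\cap Z_v(r')$. This set is empty by Lemma 6.1, so no such pair exists.

Consequently there is $y_0\in\overline J$ such that

$$b(y):=-s(y)g'(y)\ge-\varepsilon_0\quad\text{on }J,$$

where $s(y)=1$ for $y\ge y_0$ and $s(y)=-1$ otherwise. In particular, $b=|g'|$ at points of $J$ where $|g'|>\varepsilon_0$.

*A test function.* Define $h=1/(|g'|+\varepsilon)$ and $\chi=\min\{1,(2-|g'|/\varepsilon)_+\}$. Lemma 6.1 gives $\int_{I^+}h\le L^2$, and hence $\int_{I^+}\chi\le D$. On $I^+$ put

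$$\varphi(y)=\frac1\alpha\Big|\int_{y_0}^y\chi(t)e^{-|y-t|/(2D)}dt\Big|,\qquad u_1(y)=\Big|\int_{y_0}^yh\Big|,\qquad u_2(y)=\Big|\int_{y_0}^y\varphi\Big|.$$

Then

$$0\le\varphi\le D/\alpha,\qquad u_2'=s\varphi,\qquad u_2''=\frac\chi\alpha-\frac\varphi{2D},\qquad0\le u_1+u_2\le L^2+\frac{2D^2}\alpha=\widetilde O(1).$$

By (4.1), a displacement $t$ changes $h$ by at most $K_n\varepsilon^{-2}(|t|+1/n)$. It changes $u_2''$ by at most $\widetilde O(\alpha^{-3/2})(|t|+1/n)$.

Let $n\le k<2n$, so that $\alpha/2\le\alpha_k\le\alpha$. Condition on $x_k=y\in J$, and let $\Delta=x_{k+1}-x_k$. Taylor's formula, (4.2), and convexity of the absolute value give

$$\begin{aligned}\mathbb E\,u_1(y+\Delta)-u_1(y)&\ge\alpha_kb(y)h(y)-o(\alpha),\\ \mathbb E\,u_2(y+\Delta)-u_2(y)&\ge\alpha_kb(y)\varphi(y)+\tfrac12u_2''(y)\,\mathbb E\Delta^2-o(\alpha).\end{aligned}$$

If $|g'(y)|\le\varepsilon$, then $u_2''(y)\ge1/(2\alpha)$ and $\mathbb E\Delta^2\ge\sigma^2\alpha^2/5$. In addition,

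$$b(h+\varphi)\ge-\varepsilon_0(1/\varepsilon+D/\alpha)=-o(1).$$

If $|g'(y)|>\varepsilon$, then $bh\ge1/2$. The negative part of $u_2''\,\mathbb E\Delta^2$ is $O(\alpha^2\varphi/D)$, and it is absorbed by $\alpha_kb\varphi\ge\alpha\varepsilon\varphi/2$.

In both cases $u_1+u_2$ gains at least $c_2\alpha$ in conditional expectation, for a constant $c_2>0$. Summing up to the exit time shows that the probability of remaining in $J$ until time $2n$ is $\widetilde O(1/(n\alpha))=o(1)$. $\square$

### 6.3 Remaining at the minimizer

**Lemma 6.3 (Capture).** *Let $z\in Z$, $\tau\ge n$, and $|x-z|\le\alpha_\tau^{1/2}/\log\tau$. Uniformly in these data, the $\mathbb P_{\tau,x}$-probability of convergence to a point other than $z$ is $o(1)$.*

*Proof.* Normalize $z=0$ and $g(0)=0$, so that also $g'(0)=0$. By reflection it suffices to treat positive limits. For $k\ge\tau$, write $\ell=\log k$ and $Y_k=\ell^2\sqrt{T_k}$. Define

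$$\omega_k(y)=\frac\ell{\sqrt{T_k}}\exp\Big(-\frac{g(y)}{T_k}+\frac y{\ell\sqrt{T_k}}\Big),\qquad\Omega_k(y)=\int_{\min\{y,2Y_k\}}^{2Y_k}\omega_k.$$

*Size of the envelope.* By (6.1), $2Y_k\le r/4$. Lemma 6.1 thus gives $g(y)\ge\ell^{-q}y^2$ on $[0,2Y_k]$, and completing the square yields

$$\Omega_k(y)\le4\ell^3\exp\Big(-\frac{y^2}{2T_k\ell^q}\Big)\quad(y\ge0),\qquad\Omega_k(Y_k)\le k^{-2}.\tag{6.2}$$

By (4.1), $g\le T_k$ on $[0,\sqrt{T_k/K_k}]$. Since $\ell/\sqrt{K_k}\to\infty$,

$$\Omega_k(y)\ge1\qquad(y\le\alpha_k^{1/2}/\ell).\tag{6.3}$$

*One step.* Let $0\le y\le Y_k$. For $W=-\log\omega_k$ we have $T_kW'-g'=-\sqrt{T_k}/\ell$. The hypotheses of (4.4) follow from (4.1), so

$$\mathbb E\,\Omega_k(y^-)\le\Omega_k(y)-\tfrac12\alpha_ke^{-g(y)/T_k}.\tag{6.4}$$

Both $\ell/\sqrt{T_k}$ and $1/(\ell\sqrt{T_k})$ increase for large $k$. Also $T_k/T_{k+1}\le1+1/k$, and $g/T_k\le\ell^5$ on $[0,2Y_k]$. Using (6.2) for the change of upper endpoint, we obtain

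$$\Omega_k(y)\le\Omega_{k+1}(y)+\frac{\ell^5}k\,\Omega_k(y)+k^{-2}.\tag{6.5}$$

Put $\vartheta=(1-\gamma)/2$ and $y_k=\sqrt{\vartheta T_k\ell/K_k}$. If $y\le y_k$, then $g(y)\le\vartheta T_k\ell$. The gain in (6.4) is then at least $\alpha_kk^{-\vartheta}/2$, which absorbs the middle term on the right of (6.5).

If $y>y_k$, use (6.2) and $1-p-q=q$. They bound that term by $4\ell^8e^{-c_3\ell^q}/k$ for some $c_3>0$. In either case,

$$\mathbb E\,\Omega_k(y^-)\le\Omega_{k+1}(y)+e_k,\qquad e_k:=k^{-2}+\frac{4\ell^8e^{-c_3\ell^q}}k.\tag{6.6}$$

The series $\sum e_k$ converges because $q>0$.

*Induction.* We claim that $\Phi_k\le\Omega_k+\sum_{i=\tau}^{k-1}e_i$ on $\mathbb R$. For $k=\tau$ this follows from (6.3). In the inductive step there are three ranges:

- For $y\le0$, use (6.3).
- For $0<y\le Y_k$, use (4.3) and (6.6).
- For $y>Y_k$, use $\Phi_{k+1}(y)\le\Phi_{k+1}(Y_k)$, followed by (4.3), (6.4), and (6.2).

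For fixed $y>0$ we have $\Omega_k(y)=0$ eventually. Fatou's lemma bounds the probability of a limit greater than $y$ by $\sum_{i\ge n}e_i=o(1)$. Let $y\downarrow0$. $\square$

## 7 Proofs of the main theorems

*Proof of Theorem 2.2.* Lemmas 3.1 and 4.1 give the function class and almost-sure convergence to a critical point. By Section 4.1 and a countable union, it remains to show that a reduced chain almost surely has no limit in

$$\mathcal K:=Z_v(\delta)\cap[-A+1,A-1],$$

for fixed $\delta>0$ and $A$.

Take $j$ large, and consider the centers within $14\lambda$ of $\mathcal K$. Start the chain at time $n=n_j$ from an arbitrary point. Let $\tau$ be the first time at which it is within $\mu/4$ of one of these centers, say $c$. If $\tau=\infty$, Proposition 3.2 shows that there is no limit in $\mathcal K$.

Otherwise, we may assume $x_\tau\ge c$, since reflection replaces $v$ by $-v$ and preserves admissibility. If $\tau>n$, the preceding step had length $o(\mu)$, so $x_\tau\ge c+\mu/5\ge c+w$.

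If $\tau\le N$, apply Proposition 5.2 and then the third part of Lemma 5.1. If $\tau>N$, apply that part directly. In both cases, also apply the second part from time $\tau$. With conditional probability at least $c_\gamma-o(1)$, all late iterates lie in

$$[c+15\lambda,\ c+3\mu/4].$$

Every point of this interval is more than $14\lambda$ from every center, so the interval misses $\mathcal K$.

Let $\mathcal E$ be the event of convergence to a point of $\mathcal K$, and let $(\mathcal F_k)$ be the natural filtration of the chain. We have shown that $\mathbb P(\mathcal E\mid\mathcal F_{n_j})\le1-c_\gamma/2$ for all large $j$. By Lévy's zero–one law [5], these conditional probabilities tend almost surely to $\mathbf 1_{\mathcal E}$. Hence $\mathbb P(\mathcal E)=0$. $\square$

*Proof of Theorem 2.3.* Intersect the conull sets of Lemma 6.1 over all $A$. Remove the countably many $v$ for which $\{f'=v\}$ has interior, and call the result $G_f$. This set does not depend on the instance.

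Fix $v\in G_f$. By Lemma 4.1, bounded iterates converge almost surely. For a reduced chain, apply Lemma 6.2 at time $n$ and Lemma 6.3 at the arrival time. The probability of staying in $I$ and converging to a point outside $Z_v(r)$ is $o(1)$ along the sequence of pairs.

Every point of $Z_v(r)$ is a local minimizer with quadratic growth. The probability of staying in $I$ and converging to any other kind of point is therefore zero. The reduction in Section 4.1 completes the proof. $\square$

## 8 Further consequences

### 8.1 Embedding in every dimension

**Corollary 8.1.** *For $d\ge1$, let $F^{(d)}(z)=F(z_1)+\frac12\sum_{i=2}^dz_i^2$. Use the steps of Section 2.1 and iid centered noise in $\mathbb R^d$ with finite fourth moment, whose first coordinate has positive variance. For every tilt and initial point, the iterates converge almost surely to a critical point that is not a local minimizer.*

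This includes nondegenerate Gaussian noise and uniform noise on a centered ball of any radius.

### 8.2 Small perturbations of smooth objectives

**Corollary 8.2.** *Let $f_0\in C^2(\mathbb R)$ have bounded second derivative, and let $0<\beta<1$. There are functions $f\ge f_0$ with $\|f-f_0\|_{C^{1,\beta}}$ arbitrarily small such that $\mathbb P(\mathcal L_v(f))=0$ for every tilt and every admissible instance.*

Taking $f_0(x)=\sqrt{1+x^2}$ gives such a function that is nonnegative, coercive, and globally Lipschitz.

## 9 Interpretation and related work

### 9.1 Why a logarithm appears

The following heuristic explains the exponent; the proofs do not rely on it. A wall of height $H$ becomes impassable when $T_k$ falls to about $H/\log k$. For wells of width $\lambda$ and curvature $\Lambda$, this temperature is about $\Lambda\lambda^2/\log(1/\lambda)$.

On a background of curvature $M$, the lowest wells differ in value by about $M\lambda^2$. The iterates distinguish them before freezing if $\Lambda/M\ll\log(1/\lambda)$. They fail to do so if $\Lambda/M\gg\log(1/\lambda)$.

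### 9.2 Relation to prior work

The closest counterexamples are [7, 8, 9]. Their iterates obey a pathwise bound of order $\alpha_k$ and approach a fixed point that is not limiting-critical. Here the relevant fluctuations have order $\alpha_k^{1/2}$, up to logarithms, and the limit is an ordinary critical point. Theorem 2.2 is thus consistent with the Gaussian avoidance theorem of [8]. Together with [9], it shows that neither regularity nor definability can simply be dropped from the DDJ theorem.

Nondefinable Lipschitz functions with pathological deterministic subgradient dynamics appear in [3, 12]. For smooth functions, Absil and Kurdyka [1] showed that a stable equilibrium of a gradient flow need not be a local minimizer. Pemantle [11] showed that degenerate, one-sided equilibria can attract urn processes. The last two phenomena depend on degeneracies that a generic tilt removes from a $C^2$ objective.

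On the positive side, the generic-convergence theorems in [2, 4] assume definability, while the classical route through [10] uses at least two derivatives. Theorem 2.3 needs neither assumption, but it is confined to one dimension.

Several ingredients are classical. The series (2.2) is a lacunary series of Weierstrass type. The balance between barrier height and temperature comes from simulated annealing [6]. Inequality (4.3) is an approximate form of Siegmund duality [14], and the envelopes $\Omega_k$ adapt the scale functions of one-dimensional diffusions. The growth argument in Lemma 6.1 is a quantitative form of the almost-everywhere twice differentiability of convex conjugates.

### 9.3 Scope

The theorems do not decide the endpoint $p=1$. In higher dimensions we prove only the counterexample, so the threshold there could be smaller. The steps follow an exact power law; arbitrary sequences between two multiples of $k^{-\gamma}$ are not covered.

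## 10 Conclusion

Without definability, a single $C^1$ objective makes noisy gradient descent miss all local minimizers almost surely, for every tilt and every admissible instance. Its gradient modulus can be $O(t\log^p(1/t))$ for any $p>1$. On the line this exponent cannot be lowered below one, even if failure is required only with positive probability on a set of tilts of positive measure.

## A Proofs of the extensions

### A.1 Higher dimensions

*Proof of Corollary 8.1.* The first coordinate is an admissible instance for a tilt of $F$, whatever the dependence among the noise coordinates. By Theorem 2.2, it converges to a nonminimizing critical point. Each remaining coordinate converges to its critical point by Lemma 4.1. Varying only the first coordinate shows that the limit is not a local minimizer. $\square$

### A.2 Perturbing a smooth function

*Proof of Corollary 8.2.* Fix $p>1$ and put

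$$f(x)=f_0(x)+\sum_{j\ge j_0}\Lambda_j\lambda_j^2\big(1+\cos(x/\lambda_j)\big).$$

The $j$th term has $C^{1,\beta}$ norm $O(\Lambda_j\lambda_j^{1-\beta})$. Hence the norm of $f-f_0$ tends to zero as $j_0\to\infty$.

Since $f_0''$ is bounded, the splitting used in Lemma 3.1 gives $f\in\mathcal C_p$. The decomposition (3.1) and the bounds (3.2) hold for large $j$, as does the relation $V''=-M\cos(\cdot/\lambda_{j-1})+o(M)$. Proposition 3.2 and Section 5 use only these facts. Reflection replaces $f_0(x)$ by $f_0(-x)$, which satisfies the same hypothesis. The exclusion argument in Section 7 therefore gives $\mathbb P(\mathcal L_v(f))=0$. $\square$
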